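\documentclass[11pt]{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\newenvironment{keywords}{\flushleft {\bf Keywords.}}{ }

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Ulin}{\mathcal{U}_{\mathrm{lin}}}
\newcommand{\Ureg}{\mathcal{U}_{\mathrm{reg}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\title{On the Exact Trade-off between Efficiency and Manipulability in Negotiation with Concave Utilities}
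\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Barzanti and Mastroleo showed that an efficient negotiation method which respects the {\it status quo} can be manipulated by a party or by a collusion. We determine how large the manipulation must be, and how far it can be reduced by randomizing and by giving up efficiency.

Let $n\geq2$ parties with continuous concave utilities negotiate over a convex body of dimension $m\geq2$, starting from an interior {\it status quo}. We consider all methods, possibly randomized, which give every party a nonnegative expected gain over the {\it status quo}. For $0<\alpha\leq1$, a method is $\alpha$-efficient if no settlement gives every party more than $1/\alpha$ times its expected gain. Its incentive ratio is the largest factor by which one party can multiply its expected gain by lying. We prove that the least incentive ratio of an $\alpha$-efficient method is exactly
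\[
\min\bigl\{n,\ \max\{m,\ 1+\alpha m\}\bigr\}.
\]
For Pareto efficient methods the least ratio is $\min\{n,m+1\}$, with or without randomization. The optimum is attained by a solution of Kalai--Smorodinsky type which carries out only a random fraction of the agreed move.

The lower bound $\min\{n,m\}$ holds for every $\alpha>0$ already on linear utilities. We also show that a single party can manipulate a Pareto efficient method at every smooth, strongly concave profile at which the {\it status quo} is inefficient and each party's favourite settlement is unacceptable to some other party.
\end{abstract}

\begin{keywords}
Negotiation, Pareto Efficiency, Manipulation, Incentive Ratio, Randomized Methods, Helly's Theorem.
\end{keywords}
\tableofcontents
\newpage

\begin{flushright}
\emph{\scriptsize They know not how much more the half is than the whole. (Hesiod)}
\end{flushright}
\vspace{1cm}

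\section{Introduction}\label{Sec1}

A mediator who wants an efficient agreement has to ask the parties what they want, and a party that knows its opponents may profit from a false answer. When everybody can fall back on a {\it status quo}, a false answer is also a threat, because the mediator must avoid whatever is declared to be worse than no agreement.

Barzanti and Mastroleo \cite{BM12} studied this problem for arbitrary negotiation methods on a convex domain. Their main theorem states that every efficient two-party method is manipulable by at least one party. With more parties, they conclude that either a given party or the collusion of all the others can manipulate. Their methods are deterministic and continuous, and they close by proposing randomization as a way around the impossibility. A two-party procedure with random answers is described in \cite{BM12b}.

The existence of some manipulation is also familiar from economic theory, starting with the work of Hurwicz \cite{Hur72} on exchange. For public decisions with continuous convex preferences, Zhou \cite{Zho91} proved that a non-manipulable rule whose range has dimension at least two is dictatorial. Dutta, Peters and Sen \cite{DPS02} proved the corresponding random dictatorship theorem for unanimous probabilistic rules. These theorems need no collusion. They do not say how much a lie is worth, so they leave room for efficient methods which are almost impossible to exploit.

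The worth of a lie is measured by the \emph{incentive ratio}, introduced for markets by Chen, Deng and Zhang \cite{CDZ11}. In several models it is small. The closest result to ours is that of Aziz, Lederer and Vollen \cite{ALV26}: in budget division with concave utilities that are nonnegative on the whole domain, the Nash product rule is efficient and has ratio $2$, for any number of voters and of candidates. They also show that $2$ is optimal within three classes of rules. A factor $2$ for Nash bargaining appears in matching markets as well \cite{TV24}. In a negotiation, however, gains over the {\it status quo} can be negative, so a party can declare most of the domain unacceptable.

We show that this changes the answer, and we find the answer exactly. Suppose that there are $n\geq2$ parties with concave utilities, $m\geq2$ issues and an interior {\it status quo}, and that no party may lose in expectation according to its report. Then the least incentive ratio of a Pareto efficient method, randomized or not, is $\min\{n,m+1\}$. If only a fraction $\alpha>0$ of efficiency is required, the least ratio is $\min\{n,\max\{m,1+\alpha m\}\}$. So when $n\leq m$ a partial sacrifice of efficiency buys nothing. When $n>m$, a sacrifice of $1/m$ lowers the ratio from $m+1$ to $m$, and any further partial sacrifice buys nothing. The lower bounds use a single liar and assume neither continuity nor symmetry.

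Some of our tools are borrowed. The optimal methods start from the solution of Kalai and Smorodinsky \cite{KS75}, and the bound $m+1$ comes from a classical use of Helly's theorem, see \cite{DGK63}. Discarding part of the outcome to improve incentives is the idea of the partial allocation mechanism of Cole, Gkatzelis and Goel \cite{CGG13}, for private goods. Lying so as to confine the outcome near a chosen point of the others' offer curve goes back to \cite{Hur72}; see \cite{Tho79,Kib02} for the related misrepresentation games. Our bound for linear utilities is akin to the fact that truthful, budget balanced and individually rational bilateral trade cannot approximate the gains from trade \cite{BD16}. The steps which we believe to be new are the random shortening with its geometric inequality (Lemma \ref{Lem:compromise}) and the two recursive lower bounds (Theorems \ref{Thm:chain} and \ref{Thm:linear}).

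Section \ref{Sec2} fixes the model. In Section \ref{Sec3} we construct the optimal methods and bound their ratio. In Section \ref{Sec4} we identify profiles at which every efficient method is manipulable by one party, and Subsection \ref{Sec4.1} gives the lower bound that depends on $\alpha$. Section \ref{Sec5} gives the lower bound that does not, and Subsection \ref{Sec5.1} combines the bounds into the main result, Theorem \ref{Thm:main}.

\section{Randomized Negotiation Methods}\label{Sec2}

There are $n\geq2$ parties. The negotiation domain $\D\subset\RR^m$, with $m\geq2$, is compact and convex. The {\it status quo} is an interior point of $\D$, which we take as the origin. We measure utilities as gains over the {\it status quo}. Thus $\U$ is the set of continuous concave functions $u:\D\to\RR$ with $u(0)=0$ and a unique maximizer, called the \emph{peak} of $u$. For a profile $\vec u\in\U^n$, the set of acceptable settlements is
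\[
\F(\vec u)=\{x\in\D\mid u_i(x)\geq0\text{ for all }i\}.
\]
It is compact and convex, and it contains $0$. A \emph{lottery} is a Borel probability measure $\mu$ on $\D$, and we write $f(\mu)=\int f\,d\mu$. Every sequence of lotteries has a weakly convergent subsequence.

\begin{definition}
A \emph{method} on a class $\V\subseteq\U$ is a map $\M$ from $\V^n$ to lotteries. It is \emph{deterministic} if it always returns a single point. It is \emph{improving} if $u_i(\M(\vec u))\geq0$ for all $\vec u\in\V^n$ and all $i$. If no class is mentioned, then $\V=\U$.
\end{definition}

The final settlement of an Abstract Negotiation Method of \cite{BM12}, for a fixed interior starting point, gives a deterministic method in this sense. In \cite{BM12} efficient methods are understood to be improving. We state this hypothesis separately; without it a dictatorship would be efficient and not manipulable.

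A lower bound is stronger when it holds on a smaller class, and we use two kinds of classes. The first is the set $\Ulin$ of linear members of $\U$. Their peaks lie on the boundary of $\D$, which is the restriction made in the two-party theorem of \cite{BM12}. The second is the following.

\begin{definition}
A class $\V\subseteq\U$ is \emph{dense} if every continuous concave function on $\D$ which vanishes at $0$ is a uniform limit of members of $\V$.
\end{definition}

Let $\Ureg$ consist of the members of $\U$ which extend to $C^2$ functions near $\D$ with negative definite Hessian. This class is dense, and hence so is $\U$. Indeed, a continuous concave function on $\D$ is uniformly close to a minimum of finitely many affine functions $a_l$. That minimum is close to $-\frac1L\log\sum_l e^{-La_l(x)}-\frac1L|x|^2$ for large $L$, and it remains to subtract the value at $0$.

\subsection{Degrees of Pareto Efficiency}\label{Sec2.1}

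\begin{definition}
A method $\M$ is \emph{efficient} if, for every $\vec u$, the lottery $\M(\vec u)$ is concentrated on the points $x$ for which no $y\in\D$ has $u_i(y)>u_i(x)$ for all $i$.
\end{definition}

This is weak Pareto efficiency of the realized settlement. It is implied by the notion used in \cite{BM12}. Its approximate version is multiplicative, as is usual in multiobjective optimization \cite{PY00}, and refers to expected gains.

\begin{definition}
Let $0<\alpha\leq1$. A method $\M$ is \emph{$\alpha$-efficient} if, for every $\vec u$ and every $y\in\D$, some party $i$ has $u_i(\M(\vec u))\geq\alpha\,u_i(y)$.
\end{definition}

For deterministic methods, efficiency and $1$-efficiency coincide. An improving $\alpha$-efficient method is $\alpha'$-efficient for all $0<\alpha'\leq\alpha$.

\subsection{Incentive Ratio}\label{Sec2.2}

\begin{definition}
Let $\M$ be an improving method on $\V$. Party $i$ can \emph{manipulate} $\M$ at $\vec u$ if $u_i(\M(\tilde u_i,\vec u_{-i}))>u_i(\M(\vec u))$ for some $\tilde u_i\in\V$. The \emph{incentive ratio} $\rho(\M)$ is the least $\rho\geq1$ such that
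\begin{equation}\label{Eq:ratio}
u_i(\M(\tilde u_i,\vec u_{-i}))\leq\rho\,u_i(\M(\vec u))
\end{equation}
for all $\vec u\in\V^n$, all $i$ and all $\tilde u_i\in\V$. It is $\infty$ if there is no such number.
\end{definition}

So $\rho(\M)=1$ means that no party can ever manipulate.

\begin{remark}
The case $m=1$ is excluded for a reason. There the median of $0$, the smallest peak and the largest peak is efficient and improving, and it is not manipulable, being a generalized median rule \cite{Mou80}.
\end{remark}

\section{A Remarkable Family of Methods}\label{Sec3}

In this Section we prove the upper bounds. Nothing in it uses the uniqueness of peaks or the fact that $0$ is interior.

\subsection{Shortened Bargaining Solutions}\label{Sec3.1}

Fix $\alpha\in[1-1/m,1]$. If $\alpha=1$, let $\sigma=1$. Otherwise let $\sigma$ be a random variable with
\[
\Pr(\sigma\leq s)=s^\theta\quad(0\leq s\leq1),\qquad\theta=\frac{\alpha}{1-\alpha}.
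\]
In both cases $\EE\sigma=\alpha$. The mediator will choose a target $z$ and carry out the fraction $\sigma$ of the move from $0$ to $z$. For a profile $\vec u$, the value of a target to party $i$ and the value of its best acceptable target are
\[
w_i(z)=\EE\,u_i(\sigma z),\qquad W_i=\max_{z\in\F(\vec u)}w_i(z).
\]
The function $w_i$ is continuous and concave on $\D$, and nonnegative on $\F(\vec u)$.

\begin{definition}\label{Def:method}
Let $I=\{i\mid W_i>0\}$. Among the points of $\F(\vec u)$ which maximize $\min_{i\in I}w_i/W_i$, keep those which maximize $\sum_{i\in I}w_i/W_i$, and let $z$ be the one nearest to $0$. If $I$ is empty, let $z=0$. The \emph{shortened bargaining solution} $\M_\alpha(\vec u)$ is the law of $\sigma z$.
\end{definition}

Each maximization leaves a nonempty compact convex set, so $z$ is well defined. The method is symmetric, {\it i.e.} invariant under permutations of the parties. The method $\M_1$ is deterministic, and it is a Pareto efficient version of the Kalai--Smorodinsky solution.

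\begin{proposition}\label{Prop:basic}
The method $\M_\alpha$ is $\alpha$-efficient, and its settlement always lies in $\F(\vec u)$. Moreover $u_i(\M_\alpha(\tilde u_i,\vec u_{-i}))\leq W_i$ for every report $\tilde u_i$, where $W_i$ is computed at $\vec u$.
\end{proposition}

\begin{proof}
The settlement lies on the segment $[0,z]\subseteq\F(\vec u)$. Suppose that $\alpha u_i(y)>w_i(z)$ for all $i$. Then $y\in\F(\vec u)$. Concavity gives $u_i(sy)\geq s\,u_i(y)$ for $s\in[0,1]$, so $w_i(y)\geq\alpha u_i(y)>w_i(z)$ for all $i$. This contradicts the choice of $z$.

Let $z'$ be the target chosen at $(\tilde u_i,\vec u_{-i})$. We must show that $w_i(z')\leq W_i$. Every $u_j$ with $j\neq i$ is nonnegative on $[0,z']$. Let $t$ be the largest number in $[0,1]$ with $u_i(tz')\geq0$, so that $tz'\in\F(\vec u)$. If $t=1$ we are done, so let $t<1$. The event $\sigma>t$ contributes negatively to $w_i(z')$. If it has probability one we are done again. Otherwise $\alpha<1$ and $t>0$, and conditionally on $\sigma\leq t$ the variable $\sigma/t$ has the law of $\sigma$. Hence $w_i(z')\leq t^\theta w_i(tz')\leq W_i$.
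\end{proof}

The last step says that a party cannot undo the shortening by pushing the target beyond what it really accepts.

\subsection{A Compromise for $m+1$ Parties}\label{Sec3.2}

It remains to find a target which gives every party a large fraction of $W_i$. We begin with an inequality in one variable. Put
\[
\Lambda(s)=m\alpha-(m-1)s .
\]
Then $\Lambda\geq0$ on $[0,1]$ and $\EE\Lambda(\sigma)=\alpha$.

\begin{lemma}\label{Lem:oneD}
Let $1-1/m\leq\alpha<1$ and $\kappa\in[0,1]$, and put
\[
v(s)=\min\left\{\frac s\kappa,\ \frac{\Lambda(s)}{1-\kappa}\right\},
\]
where a term with zero denominator is omitted. Then every continuous concave $\varphi:[0,\infty)\to[0,\infty)$ satisfies
\begin{equation}\label{Eq:oneD}
\EE\left[(1-\sigma)\,\varphi\Bigl(\frac{v(\sigma)}{1-\sigma}\Bigr)\right]\geq
\EE\left[(1-\sigma)\,\varphi\Bigl(\frac{\sigma}{1-\sigma}\Bigr)\right].
\end{equation}
\end{lemma}

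\begin{proof}
Both sides are finite, since $\varphi$ lies below an affine function. If $\kappa=1$ then $v(s)=s$, so assume $\kappa<1$.

We first show that $\EE v(\sigma)\geq\alpha$. For $\kappa=0$ we have $v=\Lambda$ and there is equality. For $0<\kappa<1$ there is an $r\in[0,1]$ such that $v(s)=s/\kappa$ on $[0,r]$ and $v(s)=\Lambda(s)/(1-\kappa)$ on $(r,1]$. Integration against $\theta s^{\theta-1}ds$ gives
\[
\frac{\EE v(\sigma)}{\alpha}=\frac{r^{\theta+1}}{\kappa}+\frac{1-mr^\theta+(m-1)r^{\theta+1}}{1-\kappa}.
\]
Put $t=r^{(\theta+1)/2}$. Since $m\geq2$, the inequality of arithmetic and geometric means gives
\[
2t+(m-2)t^2\geq m\,t^{2(m-1)/m}=m\,r^{(\theta+1)(m-1)/m}\geq m\,r^\theta,
\]
where the last step uses $(m-1)/m\leq\alpha=\theta/(\theta+1)$. So the second numerator is at least $(1-t)^2$. By the Cauchy--Schwarz inequality,
\[
\frac{\EE v(\sigma)}{\alpha}\geq\frac{t^2}{\kappa}+\frac{(1-t)^2}{1-\kappa}\geq1 .
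\]

Now put $s_0=m\alpha/(m-\kappa)>0$. We have $v(s)\geq s$ for $s\leq s_0$ and $v(s)\leq s$ for $s\geq s_0$. A nonnegative concave function on $[0,\infty)$ is nondecreasing, so \eqref{Eq:oneD} is clear if $s_0\geq1$. Let $s_0<1$, and put $a(s)=v(s)/(1-s)$ and $b(s)=s/(1-s)$. The function $a$ is nondecreasing on $[0,1)$, because so are $b$ and
\[
\frac{\Lambda(s)}{1-s}=m-1+\frac{m\alpha-(m-1)}{1-s}.
\]
Let $c=a(s_0)=b(s_0)>0$, and let $\beta\geq0$ be the right derivative of $\varphi$ at $c$. For $s\leq s_0$ we have $b(s)\leq a(s)\leq c$, and the slopes of $\varphi$ on $[0,c]$ are at least $\beta$. For $s\geq s_0$ we have $c\leq a(s)\leq b(s)$, and the slopes of $\varphi$ on $[c,\infty)$ are at most $\beta$. In both cases
\[
\varphi(a(s))-\varphi(b(s))\geq\beta\,(a(s)-b(s)).
\]
Multiply by $1-s$ and take expectations. The two sides of \eqref{Eq:oneD} differ by at least $\beta\,(\EE v(\sigma)-\alpha)\geq0$.
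\end{proof}

The average of $m+1$ acceptable targets is worth at least the fraction $1/(m+1)$ of each of them. The next lemma shows that, thanks to the shortening, another point does better.

\begin{lemma}\label{Lem:compromise}
Let $1-1/m\leq\alpha\leq1$. Let $K\subset\RR^m$ be a convex set containing $0$, and let $y_1,\ldots,y_{m+1}\in K$. There is a point $z\in K$ such that
\[
\EE\,u(\sigma z)\geq\frac{\EE\,u(\sigma y_j)}{1+m\alpha}
\]
for every $j$ and every continuous concave $u:K\to[0,\infty)$.
\end{lemma}

\begin{proof}
For $\alpha=1$ take the average of the points. Let $\alpha<1$ and put $\rho=1+m\alpha\geq m$.

As in the proof of Radon's theorem, we split a linear dependence by signs. Choose $\sum_l c_ly_l=0$ with $c\neq0$ and $\sum_lc_l\geq0$, scaled so that the positive coefficients add up to $1$. Put $\pi_l=\max\{c_l,0\}$, $\chi_l=\max\{-c_l,0\}$ and $\kappa=\sum_l\chi_l$. Then $\sum_l\pi_l=1$ and $\kappa\in[0,1]$. Define
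\[
z=\frac1\rho\sum_{l=1}^{m+1}(1-\pi_l)\,y_l .
\]
The coefficients are nonnegative and add up to $m/\rho\leq1$, so $z\in K$. If $\pi_j=0$, then $y_j$ has coefficient $1/\rho$. The claim for this $j$ follows because $x\mapsto\EE\,u(\sigma x)$ is concave and nonnegative on $K$.

Let $\pi_j>0$, so that $\chi_j=0$, and let $v$ be as in Lemma \ref{Lem:oneD}. For $s\in[0,1)$, adding $v(s)$ times the dependence gives
\[
sz=\frac1\rho\sum_lb_l\,y_l,\qquad b_l=s(1-\pi_l)+v(s)(\pi_l-\chi_l).
\]
All the $b_l$ are nonnegative: this is clear if $\chi_l=0$, and otherwise $b_l=s-v(s)\chi_l\geq s-\kappa v(s)\geq0$. Moreover
\[
\sum_lb_l=ms+(1-\kappa)v(s)\leq ms+\Lambda(s)=\rho-(1-s).
\]
Hence $sz$ is a convex combination of points of $K$ in which the point $\frac{b_j}{b_j+1-s}\,y_j$ has weight $(b_j+1-s)/\rho$. The other points are $0$ and the $y_l$ with $l\neq j$.

Put $\varphi(t)=(1+t)\,u\bigl(\frac{t}{1+t}\,y_j\bigr)$ for $t\geq0$. This function is continuous and nonnegative. It is concave, being the restriction to a half-line of the perspective $(x,\lambda)\mapsto\lambda u(x/\lambda)$ of $u$. Since $b_j=(1-\pi_j)s+\pi_jv(s)$, the concavity of $u\geq0$ and then that of $\varphi$ give
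\begin{align*}
\rho\,u(sz)&\geq(1-s)\,\varphi\Bigl(\frac{b_j}{1-s}\Bigr)\\
&\geq(1-\pi_j)(1-s)\,\varphi\Bigl(\frac{s}{1-s}\Bigr)+\pi_j(1-s)\,\varphi\Bigl(\frac{v(s)}{1-s}\Bigr).
\end{align*}
Set $s=\sigma$, take expectations and apply Lemma \ref{Lem:oneD}. As $(1-s)\varphi(\frac s{1-s})=u(sy_j)$, we obtain $\rho\,\EE\,u(\sigma z)\geq\EE\,u(\sigma y_j)$.
\end{proof}

To pass from $m+1$ parties to any number we use Helly's theorem \cite{DGK63}: if a finite family of at least $m+1$ convex sets in $\RR^m$ is such that every $m+1$ of them meet, then all of them meet.

\begin{theorem}\label{Thm:upper}
For $1-1/m\leq\alpha\leq1$, the method $\M_\alpha$ is improving and $\alpha$-efficient, and $\rho(\M_\alpha)\leq\min\{n,1+m\alpha\}$.
\end{theorem}

\begin{proof}
Put $\rho=\min\{n,1+m\alpha\}$ and fix $\vec u$. Choose $y_i\in\F(\vec u)$ with $w_i(y_i)=W_i$, and consider the convex sets
\[
C_i=\{x\in\F(\vec u)\mid w_i(x)\geq W_i/\rho\}.
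\]
If $n\leq m$, then $\rho=n$ and the average of the $y_i$ lies in every $C_i$. If $n>m$, then $\rho=1+m\alpha$, and every $m+1$ of the sets meet by Lemma \ref{Lem:compromise} with $K=\F(\vec u)$. By Helly's theorem all of them meet. In both cases the target $z$ of Definition \ref{Def:method} therefore has $w_i(z)\geq W_i/\rho$ for all $i$. Proposition \ref{Prop:basic} completes the proof.
\end{proof}

\begin{remark}
A collusion in the sense of \cite{BM12} is a set of parties with the same utility. The proof of Proposition \ref{Prop:basic} is unchanged if all members of such a set lie together. So the bound of Theorem \ref{Thm:upper} holds against these collusions too.
\end{remark}

\section{Pareto Efficiency Implies Individual Manipulability}\label{Sec4}

The results of this Section rest on one kind of lie. A party declares that it accepts only settlements very close to a segment $[0,y]$, and that it likes $y$ best. If the others also prefer to advance along the segment, the method has to advance. We let the others' utilities vary along a sequence, as Subsection \ref{Sec4.1} will need.

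\begin{lemma}\label{Lem:force}
Let $\M$ be an improving method on a dense class $\V$. Fix a party $i$ and a point $y\in\D\setminus\{0\}$. For $j\neq i$, let $f_j$ be continuous on $\D$, and let $u_j^r\in\V$, $r=1,2,\ldots$, satisfy
\begin{equation}\label{Eq:envelope}
u_j^r\leq f_j+1/r\ \text{ on }\D,\qquad u_j^r(y)\to f_j(y).
\end{equation}
There are reports $\tilde u^r\in\V$ such that every weak limit point $\nu$ of the lotteries $\M(\tilde u^r,\vec u^{\,r}_{-i})$ has the following properties.
\begin{enumerate}
\item[(a)] If $\M$ is efficient and each $t\mapsto f_j(ty)$ is strictly increasing on $[0,1]$, then $\nu$ is the point mass at $y$.
\item[(b)] If $\M$ is $\alpha$-efficient, and each $f_j$ satisfies $f_j(y)>0$ and $f_j(ty)=tf_j(y)$ on $[0,1]$, then the mean of $\nu$ is $ty$ for some $t\geq\alpha$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $f_i(x)=\ip xy/|y|^2$. Choose $\tilde u^r\in\V$ within $1/r$, in the uniform norm, of the concave function $f_i-r\dist(\cdot,[0,y])$. With $u_i^r=\tilde u^r$, condition \eqref{Eq:envelope} now holds for every party, and $f_i$ satisfies the hypotheses in (a) and (b). Let $\nu^r=\M(\vec u^{\,r})$. Since $\M$ is improving,
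\[
r\int\dist(x,[0,y])\,d\nu^r(x)\leq\max_\D f_i+1 .
\]
So $\nu$ is concentrated on $[0,y]$.

(a) Let $x\in[0,y]$ with $x\neq y$. There are $\delta>0$ and a relatively open neighbourhood $B$ of $x$ in $\D$ on which $f_j\leq f_j(y)-\delta$ for all $j$. By \eqref{Eq:envelope}, for large $r$ every $u_j^r$ is strictly larger at $y$ than at any point of $B$. Efficiency gives $\nu^r(B)=0$ for large $r$. As $B$ is open, $\nu(B)=0$. Thus the support of $\nu$ is $\{y\}$.

(b) For each $r$ some party $j$ has $u_j^r(\nu^r)\geq\alpha u_j^r(y)$. Pass to a subsequence which converges to $\nu$ and on which $j$ is constant. By \eqref{Eq:envelope}, $f_j(\nu)\geq\alpha f_j(y)$. If $ty$ is the mean of $\nu$, then $f_j(\nu)=tf_j(y)$, so $t\geq\alpha$.
\end{proof}

No efficient method is manipulable at every profile, since parties with a common utility all receive their peak. The two-party argument of \cite{BM12} concerns profiles at which the {\it status quo} is inefficient and each party prefers it to the peak of the other. For regular utilities, the next theorem extends that conclusion to any number of parties and to randomized methods, with no collusion.

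\begin{theorem}\label{Thm:pointwise}
Let $\M$ be an improving and efficient method on a dense class $\V$. Let $\vec u\in(\V\cap\Ureg)^n$ be such that $\F(\vec u)\neq\{0\}$ and no party has its peak in $\F(\vec u)$. Then some party can manipulate $\M$ at $\vec u$.
\end{theorem}

\begin{proof}
Suppose that no party can. Let $\bar x$ be the mean of $\M(\vec u)$, and put
\[
q_j(y)=\ip{\nabla u_j(y)}{y},\qquad O=\{y\in\D\mid q_j(y)>0\text{ for all }j\}.
\]
If $y\in O$, every $u_j$ is strictly increasing along $[0,y]$. By Lemma \ref{Lem:force}(a) with $u_j^r=f_j=u_j$, any party $i$ can then obtain a gain arbitrarily close to $u_i(y)$. Together with Jensen's inequality this gives
\begin{equation}\label{Eq:offer}
u_i(\bar x)\geq u_i(\M(\vec u))\geq u_i(y)\qquad\text{for all }i\text{ and all }y\in O.
\end{equation}

Take $y\in\F(\vec u)\setminus\{0\}$. Strict concavity gives $\ip{\nabla u_j(0)}{y}>u_j(y)\geq0$ for all $j$. So small positive multiples of $y$ lie in $O$ and give everybody a positive gain. By \eqref{Eq:offer}, $u_j(\bar x)>0$ for all $j$. Hence $\bar x\neq0$, and $\bar x$ is nobody's peak.

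Let $t_j>0$ be the unique maximizer of $t\mapsto u_j(t\bar x)$ on $[0,1]$, and let $t_i$ be the smallest of these numbers. Then $s\bar x\in O$ for $0<s<t_i$. So \eqref{Eq:offer} gives $u_i(\bar x)\geq u_i(t_i\bar x)$, and $t_i=1$. Therefore $q_j(\bar x)\geq0$ for all $j$.

Let $J=\{j\mid q_j(\bar x)=0\}$. If $J$ were empty, $O$ would be a neighbourhood of $\bar x$ in $\D$. By \eqref{Eq:offer} and concavity, $\bar x$ would be everybody's peak. So we can take $i\in J$. Let $p$ be its peak, and put $e=-\bar x+\varepsilon(p-\bar x)$ with $\varepsilon>0$. For small $s>0$ the point $\bar x+se$ is a convex combination of $\bar x$, $p$ and $0$, so it lies in $\D$.

For $j\in J$, the derivative of $q_j$ at $\bar x$ in the direction $-\bar x$ is $-\ip{\nabla^2u_j(\bar x)\bar x}{\bar x}>0$. Fix $\varepsilon$ so small that these derivatives stay positive in the direction $e$. Then $\bar x+se\in O$ for small $s>0$. But
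\[
\ip{\nabla u_i(\bar x)}{e}=\varepsilon\ip{\nabla u_i(\bar x)}{p-\bar x}\geq\varepsilon\,(u_i(p)-u_i(\bar x))>0,
\]
which contradicts \eqref{Eq:offer}.
\end{proof}

\subsection{Size of the Manipulation}\label{Sec4.1}

We now set $d$ parties, each caring about its own issue, against a last party that wants only a very small move. Each of the $d$ parties can force a long move on its own issue. The last party can reproduce the whole conflict on a smaller scale, where it also enjoys what is conceded to the others. Repeating this yields a geometric series.

\begin{theorem}\label{Thm:chain}
Let $\M$ be an improving method on a dense class $\V$, and let $d=\min\{n-1,m\}$. If $\M$ is $\alpha$-efficient, then $\rho(\M)\geq1+\alpha d$. If $\M$ is efficient, then $\rho(\M)\geq1+d$.
\end{theorem}

\begin{proof}
In the second case put $\alpha=1$. We may assume that $\rho=\rho(\M)$ is finite. Let $S(x)=x_1+\dots+x_m$. Since $0$ is interior, after rescaling we may assume that $\D$ contains the simplex $\{x\geq0,\ S(x)\leq1\}$.

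\medskip\noindent\emph{The profiles.}
Fix an integer $N\geq1$, a number $\varepsilon\in(0,1)$ and numbers $0<c_0<\dots<c_N<\varepsilon/m$. Put $L_N=1$ and, going backwards,
\[
L_k=\frac{L_{k+1}+\varepsilon^{-k-1}}{c_{k+1}-c_k}.
\]
For $0\leq k\leq N$ define
\[
\psi_k(x)=\min_{1\leq l\leq m}x_l-c_kS(x),\qquad g_k=\min\{1-\varepsilon^{-k}S,\ L_k\psi_k\},
\]
\[
h_k=g_k+\varepsilon^{-k}S,\qquad K_k=\{x\in\RR^m\mid \psi_k(x)\geq0,\ S(x)\leq\varepsilon^k\}.
\]
Each $g_k$ is concave and vanishes at $0$. If $\psi_k(x)\geq0$, then $(1-mc_k)S(x)\geq0$, so $S(x)\geq0$ and $x\geq0$. Hence the convex sets $K_k$ satisfy $0\in K_N\subseteq\dots\subseteq K_0\subseteq\D$. On $K_k$ we have $\psi_k\leq S$, and so
\[
0\leq h_k\leq\min\{1,\ (L_k+\varepsilon^{-k})S\}.
\]
On $K_{k+1}$ we have $1-\varepsilon^{-k}S\geq1-\varepsilon$ and $\psi_k\geq(c_{k+1}-c_k)S$. By the choice of $L_k$,
\begin{equation}\label{Eq:nested}
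g_k\geq(1-\varepsilon)\,h_{k+1}\qquad\text{on }K_{k+1}.
\end{equation}

Put $\ell_j(x)=x_j$ for $j\leq d$, and $\ell_j=S$ for $d<j<n$. For each integer $r\geq1$, choose $u_j^r\in\V$ within $1/r$ of $\ell_j$ for $j<n$. Choose also $u_{n,k}^r\in\V$ within $1/r$ of $g_k-r^{k+1}\dist(\cdot,K_k)$. Let
\[
\mu_k^r=\M(u_1^r,\ldots,u_{n-1}^r,u_{n,k}^r).
\]
We let $r\to\infty$ along a subsequence on which each $\mu_k^r$ converges weakly to some $\mu_k$. Since $\M$ is improving, there is a constant $C$, independent of $r$, with
\begin{equation}\label{Eq:dist}
\int\dist(x,K_k)\,d\mu_k^r(x)\leq C\,r^{-k-1}\qquad(0\leq k\leq N).
\end{equation}
So $\mu_k$ is concentrated on $K_k$, and $H_k=h_k(\mu_k)$ lies in $[0,1]$.

\medskip\noindent\emph{The lie of party $n$.}
Let $k<N$. Party $n$, with utility $u_{n,k}^r$, may report $u_{n,k+1}^r$. We use \eqref{Eq:ratio}, the inclusion $K_{k+1}\subseteq K_k$ and \eqref{Eq:dist} for $k+1$:
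\[
\rho\Bigl(g_k(\mu_k^r)+\frac1r\Bigr)\geq\rho\,u_{n,k}^r(\mu_k^r)\geq u_{n,k}^r(\mu_{k+1}^r)\geq g_k(\mu_{k+1}^r)-\frac{C+1}{r}.
\]
In the limit, by \eqref{Eq:nested},
\begin{equation}\label{Eq:last}
\rho\,g_k(\mu_k)\geq(1-\varepsilon)H_{k+1}.
\end{equation}

\medskip\noindent\emph{The lie of a party $i\leq d$.}
Let $\mathbf 1=(1,\ldots,1)$, let $e_i$ be the $i$-th unit vector, and put
\[
y^0=(1-\varepsilon)\varepsilon^k\bigl(c_k\mathbf 1+(1-mc_k)e_i\bigr).
\]
Then $S(y^0)=(1-\varepsilon)\varepsilon^k$ and $y_i^0\geq(1-\varepsilon)^2\varepsilon^k$. Because $m\geq2$, we have $\psi_k(y^0)=0$. So for small $\delta>0$ the point $y=y^0+\delta\mathbf 1$ satisfies
\[
0<L_k\psi_k(y)<1-\varepsilon^{-k}S(y).
\]
Thus $y\in K_k$, and $g_k(ty)=tL_k\psi_k(y)$ for $t\in[0,1]$. All the $\ell_j$ are linear and positive at $y$. Hence Lemma \ref{Lem:force} applies to party $i$, with $f_n=g_k$ and with $f_j=\ell_j$ for the remaining parties. By (a) or (b), along a further subsequence the lies of party $i$ lead to a limit lottery with mean $ty$, where $t\geq\alpha$. Its true utilities $u_i^r$ converge uniformly to $\ell_i$, so \eqref{Eq:ratio} gives
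\[
\rho\,\ell_i(\mu_k)\geq\alpha y_i\geq\alpha(1-\varepsilon)^2\varepsilon^k .
\]
We add over $i\leq d$. All coordinates are nonnegative on $K_k$, so
\begin{equation}\label{Eq:first}
\rho\,\varepsilon^{-k}S(\mu_k)\geq(1-\varepsilon)^2\alpha d .
\end{equation}

\medskip\noindent\emph{The recursion.}
Adding \eqref{Eq:last} and \eqref{Eq:first} gives $\rho H_k\geq(1-\varepsilon)^2(\alpha d+H_{k+1})$ for $k<N$. As $H_N\geq0$ and $H_0\leq1$,
\[
1\geq\alpha d\sum_{k=1}^N\left(\frac{(1-\varepsilon)^2}{\rho}\right)^k .
\]
Let $\varepsilon\to0$ and then $N\to\infty$. We obtain $\rho>1$ and $1\geq\alpha d/(\rho-1)$.
\end{proof}

\section{Unavoidable Inefficiency}\label{Sec5}

The bound of Theorem \ref{Thm:chain} tends to $1$ with $\alpha\to0$. One could therefore hope for a nearly truthful method which keeps a small fixed share of efficiency. We show that there is none, even for linear utilities. For the profiles we use, the acceptable directions form a cone. Each party can narrow this cone around its favourite edge, and the narrower cone carries a conflict of the same kind.

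\begin{theorem}\label{Thm:linear}
Let $\M$ be an improving method on $\Ulin$ which is $\alpha$-efficient for some $\alpha>0$. Then $\rho(\M)\geq\min\{n,m\}$.
\end{theorem}

\begin{proof}
Put $k=\min\{n,m\}\geq2$, and assume that $\rho=\rho(\M)$ is finite.

We first pass to $k$ dimensions while keeping peaks unique. The function $\ip a\cdot$ has a unique maximizer on $\D$ whenever the support function of $\D$ is differentiable at $a$. This holds for almost every $a$, since a finite convex function is differentiable almost everywhere \cite[Section 25]{Roc70}. So for each $b\in\RR^k\setminus\{0\}$, the function $x\mapsto\ip b{Ax}$ lies in $\Ulin$ for almost every $k\times m$ matrix $A$. By Fubini's theorem we can fix $A$ of rank $k$ such that
\[
G=\{b\in\RR^k\mid x\mapsto\ip b{Ax}\text{ lies in }\Ulin\}
\]
has full measure, and hence is dense. We identify each $b\in G$ with its utility. The set $A\D$ is compact and contains a neighbourhood of $0$ in $\RR^k$.

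Fix $b_0\in G$, and a relatively open ball $\Omega$ in the hyperplane $\{\xi\mid\ip{b_0}\xi=1\}$. Choose $\eta>0$ with $\eta\Omega\subseteq A\D$. Call $\vec b=(b_1,\ldots,b_k)\in G^k$ \emph{admissible} if there are $v_1,\ldots,v_k\in\Omega$ with
\[
\ip{b_i}{v_i}>0,\qquad\ip{b_i}{v_j}=0\quad(j\neq i).
\]
Then the $b_i$ form a basis, and the $v_i$ are positive multiples of the dual basis. The displayed requirement defines a nonempty open subset of $(\RR^k)^k$, so admissible tuples exist.

To an admissible $\vec b$ we associate the profile in which party $i\leq k$ has utility $b_i$ and every other party has utility $b_0$. Let $\xi(\vec b)$ be the image under $A$ of the mean of the lottery chosen at this profile. Since $\M$ is improving,
\[
\xi(\vec b)=\sum_{i=1}^kt_iv_i\qquad\text{with all }t_i\geq0 .
\]
Put $T(\vec b)=\sum_it_i=\ip{b_0}{\xi(\vec b)}$, and let $T_*$ be the infimum of $T$ over the admissible tuples.

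We claim that $T_*\geq\alpha\eta$. If $T(\vec b)<\alpha\eta$, choose $s_i>t_i/\alpha$ with $\sum_is_i=\eta$. The point $\zeta=\sum_is_iv_i$ lies in $\eta\Omega\subseteq A\D$, and $\alpha\ip{b_i}\zeta>\ip{b_i}{\xi(\vec b)}$ for $i=0,1,\ldots,k$. This contradicts $\alpha$-efficiency.

Now fix an admissible $\vec b$, a party $i\leq k$ and $\varepsilon\in(0,1)$. By density there is $b_i'\in G$ with
\[
\ip{b_i'}{v_i}>0>\ip{b_i'}{(1-\varepsilon)v_i+\varepsilon v_j}\qquad\text{for all }j\neq i .
\]
For $j\neq i$, let $v_j'$ be the point strictly between $v_i$ and $(1-\varepsilon)v_i+\varepsilon v_j$ at which $\ip{b_i'}\cdot$ vanishes, and let $v_i'=v_i$. These points lie in $\Omega$, and they show that $\vec b\,'=(b_i',\vec b_{-i})$ is admissible. They all satisfy $\ip{b_i}{v_j'}\geq(1-\varepsilon)\ip{b_i}{v_i}$. The point $\xi(\vec b\,')$ is a nonnegative combination of them, of total weight at least $T_*$. So \eqref{Eq:ratio} gives
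\[
\rho\,t_i\ip{b_i}{v_i}=\rho\ip{b_i}{\xi(\vec b)}\geq\ip{b_i}{\xi(\vec b\,')}\geq(1-\varepsilon)\,T_*\ip{b_i}{v_i}.
\]
Let $\varepsilon\to0$ and add over $i$ to get $\rho\,T(\vec b)\geq kT_*$. Taking the infimum over $\vec b$ gives $\rho T_*\geq kT_*$. Since $0<T_*<\infty$, we conclude that $\rho\geq k$.
\end{proof}

\subsection{The Exact Trade-off}\label{Sec5.1}

The two lower bounds together meet the upper bound of Section \ref{Sec3}.

\begin{theorem}[Main Theorem]\label{Thm:main}
Let $n\geq2$ and $m\geq2$, and let $\D\subset\RR^m$ be compact and convex with the {\it status quo} in its interior.
\begin{enumerate}
\item[(a)] For every $\alpha\in(0,1]$, the least incentive ratio of an improving $\alpha$-efficient method on $\U$ is
\[
\min\bigl\{n,\ \max\{m,\ 1+\alpha m\}\bigr\}.
\]
It is attained by a symmetric method whose settlement always lies in $\F(\vec u)$.
\item[(b)] The least incentive ratio of an improving efficient method on $\U$ is $\min\{n,m+1\}$. It is attained by a symmetric deterministic method.
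\end{enumerate}
\end{theorem}

\begin{proof}
(a) Restricting a method to a subclass keeps it improving and $\alpha$-efficient, and does not increase its ratio. If $n\leq m$, the formula equals $n$, and Theorem \ref{Thm:linear} gives the lower bound. If $n>m$, it equals $\max\{m,1+\alpha m\}$, and Theorems \ref{Thm:linear} and \ref{Thm:chain} give the two terms. For the upper bound, apply Theorem \ref{Thm:upper} to $\M_\beta$ with $\beta=\max\{\alpha,1-1/m\}$, and note that $1+\beta m=\max\{m,1+\alpha m\}$.

(b) Theorem \ref{Thm:chain} gives the lower bound, and $\M_1$ attains it.
\end{proof}

\begin{example}
With two parties, the case of \cite{BM12}, the least ratio is $2$ for every $m\geq2$ and every $\alpha>0$. With two issues and at least three parties, it is $3$ for efficient methods. It falls linearly to $2$ as $\alpha$ goes from $1$ to $1/2$, and then stays at $2$. At $\alpha=1/2$ the optimal method $\M_{1/2}$ draws the settlement uniformly from the segment between the {\it status quo} and the target.
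\end{example}

\section{Conclusions}

For concave utilities, at least two issues and an interior {\it status quo}, we have replaced the manipulability theorem of \cite{BM12} by the exact value of the least incentive ratio of an improving method, for every number of parties and every degree of efficiency. For informed parties that maximize expected utility, this also settles the question of randomization raised there. Randomization does not help an efficient method at all, and no improving method with a positive efficiency guarantee has a ratio below $\min\{n,m\}$.

Two questions remain. When $n>m$ and $\alpha<1$ our optimal method is randomized, and we do not know whether a deterministic one can match it. We have also not required continuity in the {\it status quo} or in the utilities. The lower bounds apply to continuous methods, but we have not shown that a continuous method attains them on all of $\U$.

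\end{document}
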